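# Sharp Limits to the Improvement over Additive Density Estimates on Convex Sets of Densities

Claude

*Autonomous unpublished manuscript*

**Summary.** An estimate tailored to a set $T$ of densities may converge faster on $T$ than a kernel estimate. We determine how large the gain in expected $L_1$ error can be when $T$ is convex and the competitor is the best additive estimate $n^{-1}\sum K_n(x,X_i)$. If the minimax error on a convex set is $O(n^{-\alpha})$, $1/3<\alpha<1/2$, then an orthogonal series estimate has error $O(n^{-(3\alpha-1)/(2\alpha)})$ uniformly on the set. For each such $\alpha$ there is a convex set on which no additive estimate has error of smaller order. There is also a convex set with minimax error $O(n^{-1/3})$ on which no additive estimate has a polynomial rate. We find the exact exponents as well for convex sets that have an integrable envelope, have bounded density ratios, or are translation invariant on the torus. For these the threshold is $1/4$.

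*AMS subject classifications:* 62G07, 62C20, 41A46.

*Key words:* Density estimation, kernel estimate, linear estimate, minimax theory, convex class, $L_1$ error.

## 1. Problem statement

DEVROYE (1989) showed how to combine a kernel estimate with a special estimate made for a small target class $T$. Under suitable conditions the combination behaves like the special estimate on $T$ and like the kernel estimate elsewhere. This leaves a prior question open: how much is there to gain? A statistician who knows $T$ could instead keep the form of the kernel estimate, an average with one term per observation, and adapt the kernel to $T$. Such additive estimates include histograms and series estimates. They can be updated in one pass, and they require no optimization once the data arrive.

For general $T$ the special estimate can be nearly parametric while all additive estimates converge logarithmically (see the end of section 5). For convex $T$ the familiar examples suggest that nothing is gained: on Lipschitz and Besov balls over a compact set, additive estimates have the optimal $L_1$ rate. We show that this impression is wrong, but that convexity alone does limit the gain. A rate $n^{-\alpha}$ with $1/3<\alpha<1/2$ can always be converted into the rate $n^{-(3\alpha-1)/(2\alpha)}$ for an additive estimate, and in general into nothing better. At $\alpha=1/3$ every polynomial rate can be lost.

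Let us place this among earlier results. For one linear functional on a convex class, additive estimates are minimax up to a constant (DONOHO and LIU, 1991; POLYANSKIY and WU, 2019). For a whole signal in Gaussian noise, linear estimates are nearly minimax when the class has a special shape. See DONOHO, LIU and MACGIBBON (1990) for orthosymmetric quadratically convex sets, JAVANMARD and ZHANG (2012) for symmetric polytopes with few facets, and JUDITSKY and NEMIROVSKI (2018) for spectratopes. Polynomial losses have been computed for particular classes and other error criteria (DONOHO, JOHNSTONE, KERKYACHARIAN and PICARD, 1996; UPPAL, SINGH and PÓCZOS, 2019). SHROTRIYA and NEYKOV (2022) find the $L_2$ minimax rate of every convex class bounded above and below, using a nonlinear estimate. We know of no earlier sharp comparison of the two $L_1$ rates that covers all convex classes.

The nearest relatives of our theorems are the inequalities between Kolmogorov and Bernstein widths (see PINKUS, 1985). In a Hilbert space with homogeneous noise they point to the exponent $1-1/(4\alpha)$ and the threshold $1/4$. We recover these values for translation invariant classes. They are wrong for general classes, because a region of small probability costs little in $L_1$ and can still carry much information.

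The basic tool is the canonical expansion of a bivariate law (LANCASTER, 1958), applied to a prior on $T$ and one observation. The Bayes additive estimate, which goes back to WHITTLE (1958), is governed by the eigenfunctions in this expansion. We show that the minimax error controls these eigenfunctions when the prior is suitably balanced. The balancing is in the spirit of KIEFER and WOLFOWITZ (1960) and LEWIS (1978). It uses a fixed point theorem, so we obtain the existence of a good kernel, but no efficient way to compute it.

## 2. Definitions

Let $X_1,\dots,X_n$ be iid with density $f$ on $R^d$ or on the torus $[0,1)^d$. We write $\|\cdot\|$ for the $L_1$ norm and $|\cdot|$ for the Euclidean norm. The **minimax error** of a nonempty class $T$ is
$$M_n(T)=\inf_{t_n}\sup_{f\in T}\mathsf E\|t_n-f\|,$$
where $t_n$ ranges over all estimates. An estimate is **additive** if
$$t_n(x)=\frac1n\sum_{i=1}^nK(x,X_i)$$
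for a measurable real function $K$, which may depend on $n$ and $T$. Restricting the infimum to additive estimates gives the **additive minimax error** $A_n(T)$.

If $\sup_y\|K(\cdot,y)\|\le H$, a maximal coupling of each observation gives
$$\big|\mathsf E_f\|t_n-f\|-\mathsf E_g\|t_n-g\|\big|\le(1+H)\|f-g\|.\tag{1}$$

A **series estimate** is an additive estimate with
$$K(x,y)=\bar f(x)\sum_j\chi_je_j(x)e_j(y),$$
where $\bar f$ is a density, the finitely many $e_j$ are orthonormal in $L_2(\bar f)$, and $0\le\chi_j\le1$. It may take negative values.

We consider four kinds of convex classes. Each has a threshold $\alpha_0$ and an exponent $\beta=\beta(\alpha)$.

| Case | Further condition on the convex class $T$ | $\alpha_0$ | $\beta$ |
|---|---|---|---|
| I | none | $1/3$ | $(3\alpha-1)/(2\alpha)$ |
| II | $f\le G$ for all $f\in T$, with $\int G<\infty$ | $1/4$ | $2\alpha-1/2$ |
| III | $f\le Bg$ for all $f,g\in T$, with $B<\infty$ | $1/4$ | $(4\alpha-1)/(2\alpha+1)$ |
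| IV | $T$ is translation invariant on the torus | $1/4$ | $1-1/(4\alpha)$ |

The letters $c,C$ denote positive constants that do not depend on the sample size and may change from line to line.

## 3. The main theorems

**Theorem 1. Arbitrary convex classes.** *Let $T$ be convex, let $1/3<\alpha<1/2$, and assume that $M_n(T)\le C_0n^{-\alpha}$ for all $n$. Then $T$ is totally bounded in $L_1$, and for every $n$ there is a series estimate $t_n$ with*
$$\sup_{f\in T}\mathsf E\|t_n-f\|\le Cn^{-(3\alpha-1)/(2\alpha)}.$$
*It has at most $Cn^{(1-\alpha)/\alpha}$ terms, and $\sup_y\|K(\cdot,y)\|\le Cn^{1/(2\alpha)}$. The constant $C$ depends only on $\alpha$ and $C_0$.*

**Theorem 2. Convex classes with more structure.** *Let $T$ be convex with $M_n(T)=O(n^{-\alpha})$, where $1/4<\alpha<1/2$.*

A. *In case II, $A_n(T)=O(n^{-\beta})$.*

B. *In cases III and IV, $A_n(T)=O(n^{-\beta+\varepsilon})$ for every $\varepsilon>0$. In case IV this rate is achieved by a convolution kernel estimate $n^{-1}\sum K_n(x-X_i)$ with $\int K_n=1$.*

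**Theorem 3. Sharpness.** *In each of the four cases and for each $\alpha\in[\alpha_0,1/2)$, there is a convex class $T$ of that kind on $[0,1)$ with*
$$M_n(T)\le Cn^{-\alpha},\qquad A_n(T)\ge cn^{-\beta}(\log n)^{-C}\qquad(n\ge2).$$
*In case I with $\alpha>1/3$, the logarithmic factor can be omitted.*

Theorems 1 and 2 are proved in the appendix, and Theorem 3 in sections 4 and 5.

**The conditions of Theorem 1.** No smoothness, tail, boundedness or symmetry condition is imposed. For $\alpha=2/5$, the guaranteed exponents in the four cases are $1/4$, $3/10$, $1/3$ and $3/8$, and none can be raised. Since $\beta(\alpha_0)=0$, the thresholds cannot be lowered either.

The theorem can also be read as a lower bound for arbitrary estimates. The mean of a series estimate with $m$ terms lies in a fixed $m$-dimensional space. So under the hypothesis, $T$ is within $O(m^{-(3\alpha-1)/(2-2\alpha)})$ of such a space. A convex class that linear spaces do not approximate at a polynomial rate therefore admits no estimate with error $O(n^{-\alpha})$, $\alpha>1/3$.

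Off $T$, the series estimate need not be consistent. The halo device of DEVROYE (1989) repairs this if we place the halo around $T$ itself. Let $g_n$ be an ordinary kernel estimate on $R^d$ whose kernel is a density and whose deterministic smoothing factor satisfies $h\to0$, $nh^d\to\infty$. Put $q_n=\sup_{f\in T}\mathsf E\|g_n-f\|+n^{-1/4}$ and
$$f_n=\begin{cases}t_n&\text{if }\inf_{g\in T}\|g_n-g\|<q_n,\\ g_n&\text{otherwise.}\end{cases}$$

**Theorem 4. A universally consistent version.** *Let $T$ be an $L_1$-closed class on $R^d$ that satisfies the hypothesis of Theorem 1. Then $\sup_{f\in T}\mathsf E\|f_n-f\|=O(n^{-(3\alpha-1)/(2\alpha)})$. For every density $f\notin T$ there is $c>0$ such that*
$$\mathsf E\|f_n-f\|=\mathsf E\|g_n-f\|+O(e^{-cn}).$$

**Proof.** We have $\mathsf E\|g_n-f\|\to0$ for every $f$ (DEVROYE, 1983). By (1) and total boundedness this is uniform on $T$, so $q_n\to0$. The bounded difference inequality gives
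$$\mathsf P(\|g_n-f\|\ge \mathsf E\|g_n-f\|+u)\le e^{-nu^2/2}.$$
For $f\in T$, the estimate $g_n$, whose error is at most 2, is thus chosen with probability at most $e^{-\sqrt n/2}$. Any $f\notin T$ is at positive distance from $T$, so $t_n$ is chosen with exponentially small probability. Since $\|t_n-g_n\|\le1+Cn^{1/(2\alpha)}$, the second claim follows. ■

## 4. Example: a class with the largest gain

We need a lower bound for additive estimates and an upper bound for a nonlinear one.

**Lemma 1.** *Let a class $T$ on $[0,1)$ contain the densities $1$ and $f_\theta=1+u_\theta$, $1\le\theta\le r$. Let $b_\theta$ be measurable functions with $|b_\theta|\le1$, and put $h_x=r^{-1}\sum_\theta b_\theta(x)u_\theta$. If $|h_x|\le2$ and $\int h_x^2\le1/n$ for all $x$, then*
$$A_n(T)\ge\frac1{15}\int h_x(x)\,dx.$$

**Proof.** Let $t_n$ be additive with finite maximal error. For almost every $x$, $K(x,\cdot)$ is integrable under each of the $r+1$ densities. Fix such an $x$. Write $\mathsf E_0$ for expectation under the uniform density, and put $Y_i=K(x,X_i)-\mathsf E_0K(x,X_1)$ and $h_i=h_x(X_i)$. The Cauchy–Schwarz inequality, independence and Jensen's inequality give
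$$\mathsf E_0\Big(\sum_iY_i^2\Big)^{1/2}\ge\sum_i\mathsf E_0\frac{|Y_ih_i|}{(4+\sum_{l\ne i}h_l^2)^{1/2}}\ge\frac n{\sqrt5}\,\mathsf E_0|Y_1h_1|.$$
By symmetrization and Khintchine's inequality, the left side is at most $\sqrt8\,\mathsf E_0|\sum Y_i|$. Since $\int h_x=0$,
$$\Big|\int K(x,y)h_x(y)\,dy\Big|\le\sqrt{40}\,\mathsf E_0|t_n(x)-\mathsf E_0t_n(x)|\le13\,\mathsf E_0|t_n(x)-1|.$$
The integral on the left equals $r^{-1}\sum b_\theta(x)(\mathsf E_\theta t_n(x)-\mathsf E_0t_n(x))$, while $h_x(x)=r^{-1}\sum b_\theta(x)(f_\theta(x)-1)$. Hence
$$h_x(x)\le\frac1r\sum_\theta\mathsf E_\theta|t_n(x)-f_\theta(x)|+14\,\mathsf E_0|t_n(x)-1|.$$
Integrate over $x$. ■

The next lemma is a version of the usual bound for estimation in an $\ell_1$ ball (DONOHO and JOHNSTONE, 1994).

**Lemma 2.** *Let $w$ belong to a closed convex subset of the $\ell_1$ ball of radius 2 in $R^r$, and let $\hat w$ be the Euclidean projection of $w+\xi$ onto this set. Let $s>0$. Assume that the coordinates fall into two groups, with $\sum\mathsf E\xi_\theta^2\le C_1\min(s,rs^2)$ over the first, and $\mathsf P(|\xi_\theta|>us)\le2e^{-u/C_1}$ for all $u>0$ in the second. Then, with $C$ depending only on $C_1$,*
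$$\mathsf E|\hat w-w|^2\le C\min\{1,\ s\log(1+rs)\}.\tag{2}$$

**Proof.** Put $\Delta=\hat w-w$. Then $\sum|\Delta_\theta|\le4$ and $|\Delta|^2\le\langle\xi,\Delta\rangle$. If $rs\le1$, use $\mathsf E|\Delta|^2\le\mathsf E|\xi|^2\le Crs^2$.

Otherwise put $\tau=C_1s\log(rs)$ and $V=\sum(|\xi_\theta|-\tau)_+^2$. Then $|\Delta|^2\le4\tau+|\Delta|\sqrt V$, so $|\Delta|^2\le8\tau+V$. Finally, $\mathsf EV\le C_1s+Crs^2e^{-\tau/(C_1s)}\le Cs$. ■

**The construction.** There is one block for each $r=2^j$, $j\ge2$. Block $r$ consists of intervals $I_{r,k}$, $k=2,4,8,\dots,r$, of lengths $p_{r,k}\ge0$. All these intervals are disjoint in $[0,1)$. The lengths chosen below carry a factor $c$, taken small enough for this to be possible.

Let $\theta$ range over the field with $r$ elements, and fix a subset $H_k$ of the field with $r/k$ elements. Cut $I_{r,k}$ into $r(r-1)$ equal cells, indexed by the affine bijections $y$ of the field. On cell $y$ of $I_{r,k}$ put
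$$u_{r,\theta}=k\,1_{\{y(\theta)\in H_k\}}-1,$$
and let $u_{r,\theta}=0$ outside block $r$. Under the density $1+u_{r,\theta}$, an observation in $I_{r,k}$ names a set of $r/k$ labels that contains $\theta$. Similar subset mechanisms are used in private estimation (YE and BARG, 2018).

We have $\int_{I_{r,k}}u_{r,\theta}=0$, $\sum_\theta u_{r,\theta}=0$ and $r^{-1}\sum_\theta|u_{r,\theta}|\le2$. Since the affine group is doubly transitive,
$$\int_{I_{r,k}}u_{r,\theta}u_{r,\theta'}=p_{r,k}(k-1)\frac{r1_{\{\theta=\theta'\}}-1}{r-1},\qquad\text{so that}\qquad \int_{I_{r,k}}\Big(\sum_\theta\Delta_\theta u_{r,\theta}\Big)^2\le kp_{r,k}|\Delta|^2.\tag{3}$$

Let $T$ consist of all densities $1+\sum_r\sum_\theta w_{r,\theta}u_{r,\theta}$, where each $w_r$ is a probability vector. This class is convex, and it contains $1$ and every $1+u_{r,\theta}$. Apply Lemma 1 with $b_\theta=u_{r,\theta}1_{I_{r,2}}$. Then $h_x(x)=1$ on $I_{r,2}$, and (3) yields
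$$A_n(T)\ge p_{r,2}/15\qquad\text{whenever}\qquad n\sum_kkp_{r,k}\le r.\tag{4}$$

To estimate $w=w_r$, choose a level $k$ with $m=np_{r,k}>0$ and put
$$\tilde w_\theta=\frac1r+\frac{r-1}{r(k-1)m}\sum_{i=1}^n(u_{r,\theta}1_{I_{r,k}})(X_i).$$
By (3), $\tilde w_\theta$ is unbiased. Each observation contributes at most $1/m$ in absolute value. The part of $I_{r,k}$ where $u_{r,\theta}>0$ has probability at most $p_{r,k}(w_\theta+1/k)$, so $\mathsf{Var}\,\tilde w_\theta\le(w_\theta+3/k)/m$.

The coordinates with $w_\theta>1/k$ therefore have total variance at most $4/m$. To the others we apply Bernstein's inequality. Thus the projection $\hat w$ of $\tilde w$ onto the simplex satisfies (2), with an absolute constant and
$$s=(km)^{-1/2}+m^{-1}.\tag{5}$$
Substituting $\hat w_r$ for $w_r$ in every block gives a density estimate. By (3), its expected $L_1$ error on block $r$ is at most
$$E_r=\Big(\sum_k\sqrt k\,p_{r,k}\Big)\,\mathsf E|\hat w_r-w_r|.$$

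**Proof of Theorem 3 in case I.** Let $\alpha>1/3$, and choose $\varepsilon\in(0,1/2)$ with $1/(3-2\varepsilon)<\alpha$. Set
$$\ell_r=c\,r^{1/2-\alpha/(1-\alpha)},\qquad p_{r,2}=\ell_r,\qquad p_{r,k}=\ell_rk^{-1/2}(k/r)^\varepsilon\quad(4\le k\le r).$$
The lengths are summable, $\sum_k\sqrt k\,p_{r,k}\le C\ell_r$, and $\sum_kkp_{r,k}\le C\ell_r\sqrt r$. So (4) applies with some $r\asymp n^{(1-\alpha)/\alpha}$, and gives $A_n(T)\ge cn^{-(3\alpha-1)/(2\alpha)}$.

For the upper bound, put $N_r=r^{3/2}/\ell_r\asymp r^{1/(1-\alpha)}$ and $t=N_r/n$. Note that $\ell_r/\sqrt r\asymp N_r^{-\alpha}$.

If $t\le1$, use the level $k=r$. Then $m=r/t$ and $s\le2\sqrt t/r$, so $\mathsf E|\hat w-w|^2\le Ct/r$.

If $t>1$, use the largest level $k\ge4$ with $np_{r,k}\ge k$, that is, with $(r/k)^{3/2-\varepsilon}\ge t$. Then $s\le2/k$ and $r/k\le2t^{2/(3-2\varepsilon)}$, so
$$\mathsf E|\hat w-w|^2\le Cr^{-1}t^{2/(3-2\varepsilon)}\log(1+\min(t,r)).$$
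If there is no such level, then $r<4t^{2/(3-2\varepsilon)}$, and any probability vector $\hat w$ obeys the same bound.

Hence, for some $\alpha'<\alpha$,
$$E_r\le Cn^{-\alpha}\min(t^{1/2-\alpha},\,t^{\alpha'-\alpha}).$$
As $r$ varies, $t$ runs through a geometric progression. Therefore $\sum_rE_r\le Cn^{-\alpha}$.

For $\alpha=1/3$, take $\varepsilon=0$ and $\ell_r=cj^{-4}$. Now $\sum_k\sqrt k\,p_{r,k}\le Cj\ell_r$, and the same choice of levels gives $\mathsf E|\hat w-w|^2\le Cjt^{2/3}/r$. Thus
$$E_r\le Cj^{3/2}\ell_r^{2/3}n^{-1/3}\le Cj^{-7/6}n^{-1/3},$$
which is summable. Finally, (4) with $r\asymp n^2$ gives $A_n(T)\ge c(\log n)^{-4}$. ■

## 5. A case study: dominated and invariant classes

We now prove Theorem 3 in the other three cases. Put $b=2\alpha-1/2\in[0,1/2)$. Considering separately $rs\le1$, $1<rs\le r$ and $s>1$, we obtain from (2) that
$$\mathsf E|\hat w-w|\le C\sqrt j\,s^{2\alpha}r^b.\tag{6}$$
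In each case we show that block $r$ contributes at most $Cj^{-3/2}n^{-\alpha}$ to the error. Summing over $j$ then gives $M_n(T)\le Cn^{-\alpha}$.

**Case II.** Use two levels only, $2$ and $k_r$, where $k_r$ is the least power of two that is at least $\max(4,r^{2b})$. Put
$$p_{r,2}=\ell_r=cj^{-4}r^{-b},\qquad p_{r,k_r}=cj^{-4}/k_r.$$
Members of $T$ are at most $k$ on $I_{r,k}$, and $\sum_{r,k}kp_{r,k}<\infty$. So $T$ has an integrable envelope. By (4) with $r\asymp n$, we have $A_n(T)\ge cn^{-b}(\log n)^{-4}$.

Next, $\sum_k\sqrt k\,p_{r,k}\le C\ell_r$. Estimate $w_r$ from level $k_r$. If the first term in (5) is the larger one, then $s\le Cj^2n^{-1/2}$, and (6) gives $E_r\le Cj^{4\alpha-7/2}n^{-\alpha}$. Otherwise $s\le Cj^4k_r/n$, and (2) gives
$$E_r\le C\ell_r\min(1,js)^{1/2}\le C\ell_r(js)^\alpha\le Cj^{5\alpha-4}n^{-\alpha},$$
because $k_r^\alpha\le Cr^b$. Both bounds are at most $Cj^{-3/2}n^{-\alpha}$.

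**Case III.** Use level 2 only, with $p_{r,2}=\ell_r=c(j^{-2}r^{-b})^{1/(1-\alpha)}$. If $n\ell_r\ge1$, then $s\le2(n\ell_r)^{-1/2}$, and (6) gives
$$E_r\le C\sqrt j\,\ell_r^{1-\alpha}r^bn^{-\alpha}\le Cj^{-3/2}n^{-\alpha}.$$
If $n\ell_r<1$, the same bound follows from $E_r\le C\ell_r$.

The convex subclass $T'=\{(1+f)/2:f\in T\}$ satisfies condition III with $B=3$. Lemma 1 applied to $u_{r,\theta}/2$ gives $A_n(T')\ge\ell_r/30$ whenever $2n\ell_r\le r$. Choose $r$ with $r^{1+b/(1-\alpha)}\asymp n$, and note that $b/(1-\alpha+b)=(4\alpha-1)/(2\alpha+1)$.

**Case IV.** Let $T$ consist of the densities
$$1+\sum_r\ell_r\sum_{r\le k<2r}(w_k\cos2\pi kx+w_k'\sin2\pi kx),\qquad\sum_{r\le k<2r}(w_k^2+w_k'^2)^{1/2}\le1\ \text{ for each }r=2^j,\ j\ge2,$$
where $\ell_r=c(j^{-2}r^{-b})^{1/(1-2\alpha)}$ and $\sum\ell_r\le1/2$. This class is convex and translation invariant.

By Hoeffding's inequality, the empirical Fourier coefficients of block $r$, divided by $\ell_r$, satisfy Lemma 2 in $R^{2r}$ with $s=1/(\ell_r\sqrt n)$. By (6), the block contributes at most $C\sqrt j\,\ell_r^{1-2\alpha}r^bn^{-\alpha}\le Cj^{-3/2}n^{-\alpha}$ to the error.

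Lemma 1 with $b_k(x)=\cos2\pi kx$ and $u_k=\ell_rb_k$, $r\le k<2r$, gives $A_n(T)\ge\ell_r/30$ whenever $n\ell_r^2\le r$. Choose $r$ with $r^{1+2b/(1-2\alpha)}\asymp n$, and note that $b/(1-2\alpha+2b)=1-1/(4\alpha)$. This completes the proof of Theorem 3. ■

**The need for convexity.** Use level 2 only, with $p_{r,2}=cj^{-a}$ and $a>1$, and keep just the densities $1$ and $1+u_{r,\theta}$. Inequality (4) still holds, so $A_n\ge c(\log n)^{-a}$. This class has $\varepsilon$-entropy $O(\varepsilon^{-1/a})$ in $L_1$. The minimum distance estimate of YATRACOS (1985) therefore has error $O(n^{-a/(2a+1)})$, and this exponent can be arbitrarily close to $1/2$.

## 6. Appendix: the proofs of Theorems 1 and 2

### 6.1. The canonical expansion

Let $f_\theta$, $\theta\in\Theta$, be finitely many members of the convex class $T$. Let $\pi$ be a strictly positive probability on $\Theta$, and put $\bar f=\sum\pi_\theta f_\theta$. We write $\pi(\varphi)=\sum\pi_\theta\varphi(\theta)$, and denote the norms of $L_2(\pi)$ and $L_2(\bar f)$ by $|\cdot|_\pi$ and $|\cdot|_{\bar f}$. Define
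$$U\varphi(x)=\sum_\theta\pi_\theta\varphi(\theta)f_\theta(x)/\bar f(x),$$
with $U\varphi=0$ where $\bar f=0$. This is a conditional expectation, so it is a contraction from $L_2(\pi)$ to $L_2(\bar f)$, and it preserves means.

Let $v_0=1,v_1,v_2,\dots$ be an orthonormal eigenbasis of $U^*U$, with eigenvalues $1=\lambda_0\ge\lambda_1\ge\dots\ge0$. The functions $e_j=Uv_j/\sqrt{\lambda_j}$, for $\lambda_j>0$, are orthonormal in $L_2(\bar f)$. Put $e_j=0$ if $\lambda_j=0$. Expanding in $\theta$ gives, almost everywhere,
$$f_\theta=\bar f\sum_j\sqrt{\lambda_j}\,v_j(\theta)e_j,\qquad\sum_\theta\pi_\theta f_\theta^2=\bar f^{\,2}\sum_j\lambda_je_j^2.\tag{7}$$

From now on, $\lambda$ without a subscript ranges over $1/2,1/4,1/8,\dots$. Put
$$J(\lambda)=\{j\ge1:\lambda<\lambda_j\le2\lambda\},\qquad P_\lambda=\sum_{j\in J(\lambda)}e_j^2,\qquad W(\lambda)=\int\sqrt{P_\lambda}\,\bar f.$$
The cardinality of $J(\lambda)$ is $D(\lambda)=\int P_\lambda\bar f$.

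### 6.2. The minimax error controls the eigenfunctions

**Lemma 3.** *Assume that $\sum_{j\in J(\lambda)}v_j^2\le q$ on $\Theta$, where $q\ge1$. Then*
$$W(\lambda)\le C\sqrt N\,M_{\lceil N\rceil}(T),$$
*with an absolute constant $C$, in each of the following situations.*

A. *$N=q/\lambda$, and $\sum_{j:\lambda_j>2\lambda}\lambda_jv_j^2\le\lambda q$ on $\Theta$.*

B. *$N=(q/\lambda)\log(e/\lambda)$.*

**Proof.** We may assume that $J=J(\lambda)$ is not empty. Put $\delta=1/50$ and $\sigma^2=\delta^2/(\lambda N)$, so that $\sigma^2q\le\delta^2$. For $z\in R^J$ let $\varphi_z=\sigma\sum_{j\in J}z_jv_j$.

*A family in $T$.* We would like to use $1+\varphi_z$ as mixing weights, but these can be negative, so we add an even correction. Let $\zeta(u)=u^2$ in situation A and $\zeta(u)=(|u|-1)_+$ in situation B. In both, $0\le\zeta(u)\le u^2$ and $u+\zeta(u)\ge-1$. Put
$$\rho_z=1+\tfrac14\big[\varphi_z+\zeta(\varphi_z)-\pi(\zeta(\varphi_z))\big],\qquad F_z=\sum_\theta\pi_\theta\rho_z(\theta)f_\theta.$$
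Then $\pi(\rho_z)=1$. If $\sigma|z|\le1$, then $\pi(\zeta(\varphi_z))\le1$ and $\rho_z\ge1/2$. For such $z$, convexity gives $F_z\in T$, and $F_z\ge\bar f/2$.

*A shift for each point.* Fix $x$ with $\bar f(x)P_\lambda(x)>0$. Let $a$ be the unit vector $(e_j(x))_{j\in J}/\sqrt{P_\lambda(x)}$, and let $s=\varphi_a$. Then
$$|s|_\pi=\sigma,\qquad\max_\theta|s(\theta)|\le\delta,\qquad|Us|_{\bar f}^2\le2\lambda\sigma^2,\qquad Us(x)\ge\sigma\sqrt{\lambda P_\lambda(x)}.$$
The function $\xi_z=\zeta(\varphi_z+s)-\zeta(\varphi_z-s)$ is odd in $z$, and
$$F_{z+a}-F_{z-a}=\tfrac14\bar f\,\big[2Us+U\xi_z-\pi(\xi_z)\big].\tag{8}$$
We claim that for a standard normal vector $z$,
$$\mathsf E|U\xi_z|_{\bar f}^2\le\lambda\sigma^2/50.\tag{9}$$

In situation A, $\xi_z=4\varphi_zs$. Hence $\mathsf E|\xi_z|_\pi^2\le16q\sigma^4$, and Bessel's inequality gives $\mathsf E\langle\xi_z,v_i\rangle_\pi^2\le16\sigma^2|sv_i|_\pi^2$. Therefore
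$$\mathsf E|U\xi_z|_{\bar f}^2\le2\lambda\,\mathsf E|\xi_z|_\pi^2+16\sigma^2\,\pi\Big(s^2\sum_{\lambda_i>2\lambda}\lambda_iv_i^2\Big)\le48\lambda q\sigma^4\le48\delta^2\lambda\sigma^2.$$

In situation B, $|\xi_z|\le2|s|1_{\{|\varphi_z|>1/2\}}$ pointwise, and each $\varphi_z(\theta)$ is centered normal with variance at most $\delta^2/\log(e/\lambda)$. Therefore
$$\mathsf E|U\xi_z|_{\bar f}^2\le\mathsf E|\xi_z|_\pi^2\le8\sigma^2(\lambda/e)^{1/(8\delta^2)}.$$
Both bounds imply (9).

*Two-point comparisons.* We average a two-point bound over a prior, as in ZIV and ZAKAI (1969). Let $\gamma$ be the standard normal density on $R^J$, and let the measure $\nu$ have density $\min\{\gamma(z+a),\gamma(z-a)\}$. It is symmetric, its density is at most $\gamma$, and its total mass is twice the normal tail probability at 1, which exceeds $0.3$. Let $S$ be the set of $z$ with
$$U\xi_z(x)-\pi(\xi_z)\ge0,\qquad\sigma|z|\le\tfrac12,\qquad|U\xi_z|_{\bar f}^2\le\lambda\sigma^2.$$
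By oddness, the first condition holds on a set of $\nu$-measure at least $0.15$. By Markov's inequality, the second fails on a set of measure at most $4\sigma^2D(\lambda)\le4\sigma^2q\le4\delta^2$, and the third on a set of measure at most $1/50$. So $\nu(S)\ge0.1$.

For $z\in S$, both $F_{z+a}$ and $F_{z-a}$ belong to $T$. Centering does not increase an $L_2$ norm, so (8) gives
$$F_{z+a}(x)-F_{z-a}(x)\ge\frac{\delta\bar f(x)\sqrt{P_\lambda(x)}}{2\sqrt N},\qquad\int\frac{(F_{z+a}-F_{z-a})^2}{F_{z-a}}\le\frac{(2\sqrt2+1)^2}8\lambda\sigma^2\le\frac{2\delta^2}N.$$
Samples of size $\lceil N\rceil\le2N$ from these two densities thus have Kullback–Leibler divergence at most $4\delta^2$. By Pinsker's inequality their total variation distance is at most $1/2$.

Let $t$ be any estimate based on $\lceil N\rceil$ observations. Put $L(z,x)=\mathsf E_{F_z}|t(x)-F_z(x)|$ if $\sigma|z|\le1$, and $L(z,x)=0$ otherwise. For $z\in S$,
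$$L(z+a,x)+L(z-a,x)\ge\tfrac12\big(F_{z+a}(x)-F_{z-a}(x)\big).$$
Consequently
$$2\int L(z,x)\gamma(z)\,dz\ge\int_S\big[L(z+a,x)+L(z-a,x)\big]\,\nu(dz)\ge\frac{\delta\bar f(x)\sqrt{P_\lambda(x)}}{40\sqrt N}.$$
Neither the family $F_z$ nor $\gamma$ depends on $x$. Integrating over $x$, we obtain $\sup_{f\in T}\mathsf E\|t-f\|\ge\delta W(\lambda)/(80\sqrt N)$. ■

### 6.3. The series estimate

Let $\chi(u)=\min\{1,(2u-1)_+\}$ and $\chi_j=\chi(n\lambda_j)$. Let $t_n$ be the series estimate built from $\bar f$, the $e_j$ and the $\chi_j$. Put $R(\theta)=\mathsf E_{f_\theta}\|t_n-f_\theta\|$.

**Lemma 4.** $\ \pi(R)\le2\sum_\lambda\sqrt{\min(\lambda,1/n)}\;W(\lambda)$.

**Proof.** The term $j=0$ is estimated without error. By (7), $e_j(X_1)$ has mean $\sqrt{\lambda_j}v_j(\theta)$ under $f_\theta$. Averaged over $\pi$, the squared bias at $x$ is
$$\bar f(x)^2\sum_{j\ge1}(1-\chi_j)^2\lambda_je_j(x)^2,$$
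and the variance is at most $\bar f(x)^2\sum_{j\ge1}\chi_j^2e_j(x)^2/n$. Both $(1-\chi_j)^2\lambda_j$ and $\chi_j^2/n$ are at most $\min(\lambda_j,1/n)$. So the averaged mean squared error at $x$ is at most $4\bar f(x)^2\sum_\lambda\min(\lambda,1/n)P_\lambda(x)$. Take square roots and integrate. ■

### 6.4. A balanced prior

Let $\psi\ge0$ be continuous on $[0,1]$ with $\psi(1)>0$. Put
$$Q(\theta)=\sum_j\psi(\lambda_j)v_j(\theta)^2,\qquad Z=\pi(Q)=\sum_j\psi(\lambda_j).$$

**Lemma 5.** *The prior $\pi$ can be chosen so that $Q(\theta)\le3Z$ and $R(\theta)\le3(\pi(R)+1/n)$ for all $\theta$.*

**Proof.** On the compact convex set of priors with all $\pi_\theta\ge1/(3|\Theta|)$, consider the map
$$\pi_\theta\mapsto\frac13\Big[\frac1{|\Theta|}+\frac{\pi_\theta Q(\theta)}Z+\frac{\pi_\theta(R(\theta)+1/n)}{\pi(R)+1/n}\Big],$$
where $Q$, $Z$ and $R$ are computed from $\pi$. It sends this set into itself.

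The map is continuous. Indeed, the symmetric matrix $\Gamma_{\theta\theta'}=\sqrt{\pi_\theta\pi_{\theta'}}\int f_\theta f_{\theta'}/\bar f$ depends continuously on $\pi$, by dominated convergence. Its eigenvalues are the $\lambda_j$, with eigenvectors $\sqrt\pi\,v_j$. Hence $\pi_\theta Q(\theta)=\psi(\Gamma)_{\theta\theta}$ is continuous. With the continuous function $\tilde\chi(u)=\chi(nu)/u$, $\tilde\chi(0)=0$, we also have
$$K(x,y)=\sum_{\theta,\theta'}\sqrt{\pi_\theta\pi_{\theta'}}\,\tilde\chi(\Gamma)_{\theta\theta'}\,f_\theta(x)f_{\theta'}(y)/\bar f(y).$$
So $R$ is continuous too, again by dominated convergence.

Brouwer's theorem gives a fixed point. There, each of the three terms in the bracket is at most $3\pi_\theta$. ■

**The invariant case.** In case IV we first replace $T$ by its closure, which has the same minimax error by Fatou's lemma. Then $T$ contains the Fejér means of its members, so the trigonometric polynomials in $T$ are dense in $T$.

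We use only families that consist of finitely many such polynomials, of degree less than $h/2$ in each variable for some integer $h$, together with their translates by $\{0,1/h,\dots,(h-1)/h\}^d$. If $\pi$ is invariant under these translations, then $\bar f=1$, and the kernel $\sum\pi_\theta f_\theta(x)f_\theta(y)$ of $UU^*$ depends only on $x-y$. It follows that $K$ is a convolution kernel with integral one, and that each $P_\lambda$ is constant. In particular,
$$D(\lambda)=W(\lambda)^2.\tag{10}$$
The map in Lemma 5 preserves invariance, so we can and do choose an invariant fixed point.

### 6.5. The proofs of Theorems 1 and 2

Let $\kappa$ equal $1/\alpha$, $2$, $3/(1+2\alpha)$ and $1/(2\alpha)$ in cases I, II, III and IV respectively. In every case
$$\beta=\tfrac12-\kappa(\tfrac12-\alpha)\in(0,\tfrac12).$$
Fix $0<\varepsilon<\min(\beta,\frac12-\beta)$, with $\varepsilon\le\kappa-2$ in case I. Take $\psi(u)=u^{\kappa-1}\omega(u)$, where
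$$\omega(u)=\min\{nu,1/(nu)\}^\varepsilon\ \text{ in case I},\qquad\omega(u)=1\ \text{ in case II},\qquad\omega(u)=u^\varepsilon\ \text{ in cases III and IV}.$$
Then $\psi$ is nondecreasing, $\psi(0)=0$, $\psi(1)\le1$ and $\psi(2\lambda)\le C\psi(\lambda)$. In cases I and II, $\psi(u)/u$ is nondecreasing as well. Let $\Lambda=1$ in cases I and II, and $\Lambda=\log(e/\lambda)$ in cases III and IV.

Take a finite family in $T$, with the prior of Lemma 5. No constant below depends on the family or on $n$.

*A bound for $W$.* Put $q=3Z/\psi(\lambda)\ge1$. Since $Q\le3Z$, we have $\sum_{j\in J(\lambda)}v_j^2\le q$. In cases I and II, $\lambda_j\le\lambda\psi(\lambda_j)/\psi(\lambda)$ for $\lambda_j>2\lambda$, so situation A of Lemma 3 applies. In the other cases we use situation B. Thus
$$W(\lambda)\le C\Big(\frac{Z\Lambda}{\lambda\psi(\lambda)}\Big)^{1/2-\alpha}.\tag{11}$$

*A bound for $Z$.* We show that $Z\le C$. In case II, (7) gives directly
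$$Z=\sum_j\lambda_j=\int\sum_\theta\pi_\theta f_\theta^2/\bar f\le\int G.$$
In the other cases we start from $Z\le1+C\sum_\lambda\psi(\lambda)D(\lambda)$.

In case I, Jensen's inequality gives $\lambda P_\lambda\le\sum_{j\in J(\lambda)}(Uv_j)^2\le q$. Hence $D(\lambda)\le\sqrt{q/\lambda}\,W(\lambda)$. By (11) and $(\kappa-1)\alpha=1-\alpha$,
$$\psi(\lambda)D(\lambda)\le CZ^{1-\alpha}\omega(\lambda)^\alpha.$$

In case III, (7) gives $\lambda P_\lambda\le B$, so $D(\lambda)\le\sqrt{B/\lambda}\,W(\lambda)$. By (11) and $(\kappa-1)(\frac12+\alpha)=1-\alpha$,
$$\psi(\lambda)D(\lambda)\le C(Z\Lambda)^{1/2-\alpha}\omega(\lambda)^{1/2+\alpha}.$$

In case IV, (10), (11) and $2\alpha(\kappa-1)=1-2\alpha$ give
$$\psi(\lambda)D(\lambda)\le C(Z\Lambda)^{1-2\alpha}\omega(\lambda)^{2\alpha}.$$

Summing over $\lambda$, we find in each case that $Z\le1+CZ^p$ with a fixed $p<1$. As $Z$ is finite, $Z\le C$.

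*The error on the finite family.* Now (11) reads $W(\lambda)\le C\lambda^{\beta-1/2}(\Lambda/\omega(\lambda))^{1/2-\alpha}$. By Lemmas 4 and 5,
$$\max_\theta R(\theta)\le\frac3n+Cn^{-\beta}\sum_\lambda\min\{(n\lambda)^\beta,(n\lambda)^{\beta-1/2}\}\Big(\frac\Lambda{\omega(\lambda)}\Big)^{1/2-\alpha}.$$
In cases I and II the terms decrease geometrically on both sides of $\lambda=1/n$, and the sum is bounded. In cases III and IV the last factor is at most $C\lambda^{-\varepsilon}$, and the sum is at most $Cn^\varepsilon$. So $\max_\theta R(\theta)\le\eta_n$, where $\eta_n=Cn^{-\beta}$ in cases I and II, and $\eta_n=Cn^{-\beta+\varepsilon}$ in cases III and IV.

Only indices with $\lambda_j>1/(2n)$ occur in $K$. Their number is at most $Z/\psi(1/(2n))\le m_n$, where $m_n=C/\psi(1/(2n))$. By the Cauchy–Schwarz and Jensen inequalities, for every $y$,
$$\|K(\cdot,y)\|^2\le\sum_{\lambda_j>1/(2n)}e_j(y)^2\le2n\max_\theta\sum_{\lambda_j>1/(2n)}v_j(\theta)^2\le6nm_n.$$
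Put $H_n=\sqrt{6nm_n}$. In case I, $m_n\le Cn^{(1-\alpha)/\alpha}$ and $H_n\le Cn^{1/(2\alpha)}$.

*From finite families to $T$.* Since $\|\mathsf E_{f_\theta}t_n-f_\theta\|\le R(\theta)$, every finite family lies within $\eta_n$ of a linear space of dimension at most $m_n$. By a volume comparison in that space, the size of a $5\eta_n$-separated family is bounded in terms of $m_n$ and $\eta_n$. As $\eta_n\to0$, $T$ is totally bounded. In case IV this argument is applied to the dense set of trigonometric polynomials in $T$.

Finally, choose the finite family so that it contains a net of $T$ of mesh $\eta_n/(1+H_n)$. By (1), the resulting series estimate has expected error at most $2\eta_n$ at every $f\in T$. ■
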